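\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\sign}{sign}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}
\title{The Complexity of Stable Recovery with Analysis Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual certificates are the standard tool for proving that a regularized inverse problem recovers a given signal with an error proportional to the noise. For $\ell_1$ priors they characterize this property. For analysis priors such as the isotropic total variation, the known certificates are only sufficient. We show that, under standard complexity assumptions, this gap cannot be closed. Deciding whether total variation recovers a given image stably is complete for the universal theory of the reals, even for binary images that are recovered exactly without noise. The problem remains coNP-hard for inpainting. Even when a non-degenerate certificate exists, it is NP-hard to approximate the true noise amplification within a nearly exponential factor.
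\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Let $x_0\in\RR^N$ be measured through a linear map $\Phi:\RR^N\to\RR^M$ as $y=\Phi x_0+w$, with $\norm{w}_2\le\varepsilon$. It is estimated by
\begin{equation}\label{eq:tik}
x^\star\in\operatorname*{Argmin}_{x\in\RR^N}\ \tfrac12\norm{y-\Phi x}_2^2+\lambda R(x),
\qquad R(x)=\sum_g\norm{L_g^*x}_2 .
\end{equation}
Here $L:\RR^P\to\RR^N$ is linear, the coordinates of $\RR^P$ are partitioned into groups $g$, and $L_g^*x=(L^*x)_g$. Thus $R$ is an analysis decomposable prior in the sense of~\cite{FPVDS}, built on the $\ell_1$-$\ell_2$ norm~\cite{CR}. We always assume that $\ker\Phi\cap\ker L^*=\{0\}$. The main example is the isotropic total variation (TV) on a square grid,
\[
R(x)=\sum_{i,j}\sqrt{(x_{i+1,j}-x_{i,j})^2+(x_{i,j+1}-x_{i,j})^2},
\]
where differences that leave the grid are set to zero.

\begin{defn}
A vector $x$ is \emph{minimal} if it minimizes $R$ over $x+\ker\Phi$. Equivalently, it has a \emph{certificate}, that is, a vector $\alpha\in\RR^P$ with
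\[
L\alpha\in\Img\Phi^*,\qquad \norm{\alpha_g}_2\le1\quad\text{and}\quad\dotp{\alpha_g}{L_g^*x}=\norm{L_g^*x}_2\quad\text{for all } g .
\]
We call $x_0$ \emph{identifiable} if it is the only minimizer of $R$ over $x_0+\ker\Phi$. Its \emph{noise amplification} is
\[
K=\limsup_{\varepsilon\downarrow0}\ \frac1\varepsilon\sup\big\{\norm{x-x_0}_2:\ x\text{ minimal},\ \norm{\Phi(x-x_0)}_2\le\varepsilon\big\},
\]
and $x_0$ is \emph{stable} if $K<\infty$.
\end{defn}

By Lemma~\ref{lem:K} below, $x_0$ is stable if and only if $\norm{x^\star-x_0}_2=O(\varepsilon)$ for every choice $\lambda=c\varepsilon$ with $c>0$. We ask whether stability admits a verifiable necessary and sufficient condition, and whether $K$ can be estimated.

\subsection{Contributions and relation to prior work}
For the $\ell_1$ norm, Grasmair, Haltmeier and Scherzer~\cite{GHS} showed that a non-degenerate certificate together with restricted injectivity is necessary and sufficient for stability. Fadili, Peyr\'e, Vaiter, Deledalle and Salmon~\cite{FPVDS} proved sufficiency for all analysis decomposable priors. Fadili, Nghia and Tran~\cite{FNT} identified these conditions with sharpness of the minimum. They also showed that, for group sparsity, identifiability can be tested by convex programming and yields an $O(\sqrt\varepsilon)$ error.

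Nghia, Pham and Vo~\cite{NPV} found that stability lies strictly between sharpness and identifiability. They characterized it by the contingent cone to the non-convex set of minimal vectors. For group sparsity and TV, they deduced checkable sufficient conditions. See~\cite{NPVV} for recent related work.

We prove that no such test can be exact unless complexity classes collapse.
\begin{itemize}
\item Deciding stability is $\forall\RR$-complete, already for TV, binary images and matrices $\Phi$ with bounded integer entries (Theorem~\ref{thm:complete}).
\item It is coNP-hard when $\Phi$ simply selects pixels. In that setting, $K$ is NP-hard to approximate even under the assumptions of~\cite{FPVDS} (Theorem~\ref{thm:inpaint} and Corollary~\ref{cor:no}).
\end{itemize}
As a tool, we express stability as the equality of two projected convex sets (Theorem~\ref{thm:crit}). This locates the difficulty in the kernel of $L$, so it does not arise for synthesis priors.

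The restricted isometry and null space properties are known to be hard to verify~\cite{BDMS,TP}. Those properties range over exponentially many supports, whereas here the signal is given. The hardness of polyhedral containment problems goes back to~\cite{FO}. Our reductions use repeated squaring as in~\cite{SS,MS}, and the identity behind the Peaucellier inversor. The local source of instability in our images is a pixel version of the two-group example in~\cite[Example~3.4]{NPV}. Fractional rates of this kind are familiar from degenerate conic programs~\cite{BS}.

\section{An exact stability condition}
\subsection{Main assumptions}
Let $I=\{g:L_g^*x_0\ne0\}$ be the set of \emph{active} groups. Put $e_g=L_g^*x_0/\norm{L_g^*x_0}_2$ for $g\in I$ and $e_g=0$ otherwise. Let $S_0$ be the space of vectors vanishing on $I$, and let $\Cc$ be the compact convex set of certificates of $x_0$. The hypotheses of~\cite[Theorem~2]{FPVDS} read as follows.

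\myparagraph{Assumption (ND)} Some $\alpha\in\Cc$ satisfies $\norm{\alpha_g}_2<1$ for all $g\notin I$.

\myparagraph{Assumption (INJ)} If $\Phi h=0$ and $L_g^*h=0$ for all $g\notin I$, then $h=0$.

\smallskip
Two standard facts will be used repeatedly. First, if $x$ is minimal and $\Phi x=\Phi x_0$, then every $\alpha\in\Cc$ is a certificate of $x$, because $\dotp{\alpha}{L^*x}=R(x_0)=R(x)$. Second, if $x_0$ is identifiable, then minimal vectors $x$ converge to $x_0$ as $\Phi x\to\Phi x_0$. Indeed, $R(x)\le R(x_0+\Phi^+\Phi(x-x_0))$, so they are bounded and their limit points minimize $R$ over $x_0+\ker\Phi$.

\begin{lem}\label{lem:K}
Let $H$ be the maximum of $\norm{(\Phi^*)^+L\alpha}_2$ subject to $\max_g\norm{\alpha_g}_2\le1$. Let $E_c$ be the limit superior, as $\varepsilon\downarrow0$, of the worst value of $\norm{x^\star-x_0}_2/\varepsilon$ in~\eqref{eq:tik} with $\lambda=c\varepsilon$. Then $E_c\le(1+cH)K$, and $E_c\ge(1-cH)K$ if $cH<1$.
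\end{lem}

\subsection{A containment condition}
Suppose that $\Cc\ne\emptyset$. Let $J$ be the set of $g\notin I$ such that $\norm{\alpha_g}_2=1$ for every $\alpha\in\Cc$. By strict convexity of the ball, $\alpha_g$ takes a single value $\nu_g$ on $\Cc$ for $g\in J$. By averaging, some $\alpha^\circ\in\Cc$ satisfies $\norm{\alpha^\circ_g}_2<1$ for all $g\notin I\cup J$. Replacing the balls indexed by $J$ with tangent half-spaces gives
\[
\Cc'=\big\{\alpha:\ L\alpha\in\Img\Phi^*,\ \ \alpha_g=e_g\ (g\in I),\ \ \dotp{\alpha_g}{\nu_g}\le1\ (g\in J),\ \ \norm{\alpha_g}_2\le1\ (g\notin I\cup J)\big\}\supseteq\Cc .
\]

\begin{thm}\label{thm:crit}
An identifiable vector $x_0$ is stable if and only if $L\Cc'=L\Cc$.
\end{thm}

Under (ND), the set $J$ is empty and the equality is trivial. It is also easy to test when the inactive columns of $L$ are independent.

\begin{cor}\label{cor:syn}
Let $x_0$ be identifiable and $\ker L\cap S_0=\{0\}$. Then $x_0$ is stable if and only if every $\beta\in S_0$ with $L\beta\in\Img\Phi^*$ and $\dotp{\beta_g}{\nu_g}\le0$ for all $g\in J$ vanishes on $J$. Given $\alpha^\circ$, this can be tested by linear programming.
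\end{cor}

\section{Hardness of stability}
\subsection{Main results}
The class $\exists\RR$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. Their complements form the class $\forall\RR$, which contains coNP. All inputs below are rational and written in binary.

\subsubsection{General case}
\begin{thm}\label{thm:complete}
Deciding from $(x_0,\Phi,L)$ and the groups whether $x_0$ is stable is $\forall\RR$-complete. It remains $\forall\RR$-hard when all of the following hold:
\begin{enumerate}
\item $R$ is TV, $x_0$ takes values in $\{0,1\}$, and the entries of $\Phi$ are integers bounded by an absolute constant;
\item $x_0$ is identifiable, (INJ) holds, and $J$ consists of one group.
\end{enumerate}
\end{thm}

So a single saturated group suffices to pass from guaranteed stability to a complete problem. Hardness also follows for the analysis nuclear norm, since TV is the nuclear norm of a block-diagonal matrix with the $1\times2$ blocks $(L_g^*x)^\top$.

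\subsubsection{Case of inpainting}
Now let $\Phi$ be a mask, that is, the restriction to a set of observed pixels. Call positive integers $A_1,\dots,A_n$ \emph{balanced} if they can be split into two parts with equal sums. Deciding this is NP-complete~\cite{Karp}.

\begin{thm}\label{thm:inpaint}
Let $R$ be TV. Given $A_1,\dots,A_n$ and $m\in\mathbb N\cup\{\infty\}$, with a finite $m$ written in unary, one can construct in polynomial time a mask $\Phi$ and an identifiable rational image $x_0$ with the following properties.
\begin{enumerate}
\item (INJ) holds, and so does (ND) if $m<\infty$.
\item If the $A_k$ are not balanced, then $\norm{x-x_0}_\infty\le\norm{\Phi(x-x_0)}_\infty$ for all minimal $x$ with $\Phi x$ close to $\Phi x_0$. Hence $K\le\sqrt N$.
\item If they are balanced, then $K\ge2^m$. For $m=\infty$, there are $c_0>0$ and a non-empty open cone such that
\[
\norm{x-x_0}_2\ge c_0\norm{\Phi(x-x_0)}_2^{2/3}
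\]
whenever $x$ is minimal and $\Phi(x-x_0)$ is a sufficiently small vector of that cone.
\end{enumerate}
The parameter $m$ affects only one pixel value, to which a finite $m$ adds $O(m)$ bits.
\end{thm}

\subsection{Consequences for dual certificates}
Call a condition \emph{existential} if it asks for a real solution of a polynomial system computed from the input in polynomial time. Examples are (ND), (INJ), the irrepresentable conditions of~\cite{FPVDS}, and feasibility of a semidefinite program of polynomial size.

\begin{cor}\label{cor:no}
The following statements hold for TV.
\begin{enumerate}
\item Unless $\exists\RR=\forall\RR$, no existential condition is necessary and sufficient for stability.
\item Unless $\mathrm{NP}=\mathrm{coNP}$, the stable inpainting instances do not all have witnesses of stability that can be checked in polynomial time.
\item Let $\theta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $K$ within a factor $2^{\ell^\theta}$ on inpainting instances of length $\ell$ that satisfy (ND) and (INJ).
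\end{enumerate}
\end{cor}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:K}}
A vector $x^\star$ solves~\eqref{eq:tik} if and only if $\Phi^*(y-\Phi x^\star)=\lambda L\alpha$ for some certificate $\alpha$ of $x^\star$. It is then minimal, and
\[
\Phi(x^\star-x_0)=\Phi\Phi^+w-\lambda(\Phi^*)^+L\alpha
\]
has norm at most $(1+cH)\varepsilon$. Conversely, let $x$ have a certificate $\alpha$ and satisfy $\norm{\Phi(x-x_0)}_2\le(1-cH)\varepsilon$. Then $x$ solves~\eqref{eq:tik} for $y=\Phi x+\lambda(\Phi^*)^+L\alpha$, and $\norm{y-\Phi x_0}_2\le\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}
\myparagraph{Necessity} Assume $K<\infty$ and fix $v\in\RR^N$. For $t>0$, let $x_t$ be minimal with $\Phi x_t=\Phi(x_0+tv)$. Along a sequence $t\downarrow0$, the quotients $(x_t-x_0)/t$ converge to some $h$, and certificates of $x_t$ converge to some $\alpha\in\Cc$. For $g\notin I$, we obtain $\dotp{\alpha_g}{L_g^*h}=\norm{L_g^*h}_2$. In particular, $L_g^*h\in\RR_+\nu_g$ for $g\in J$.

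Every $\alpha'\in\Cc'$ therefore satisfies $\dotp{\alpha'_g}{L_g^*h}\le\dotp{\alpha_g}{L_g^*h}$ for all $g$. Since $h-v\in\ker\Phi$, summing gives $\dotp{L\alpha'}{v}\le\dotp{L\alpha}{v}$. As $v$ is arbitrary and $L\Cc$ is compact and convex, $L\alpha'\in L\Cc$.

\myparagraph{Sufficiency} Assume $L\Cc'=L\Cc$. Let $x=x_0+h$ be minimal, with $h$ small and with certificate $\alpha$. For $g\in I$ we have $\alpha_g=e_g+O(\norm h_2)$, and $\alpha$ satisfies all other constraints of $\Cc'$.

Hoffman's theorem~\cite{Hoffman} bounds the distance to a non-empty polyhedron by a constant times the constraint violation. Hence $\alpha$ is within $O(\norm h_2)$ of a point satisfying the linear constraints of $\Cc'$. A convex combination with $\alpha^\circ$, of weight $O(\norm h_2)$, restores the ball constraints. This gives $\alpha'\in\Cc'$ with $\alpha-\alpha'=O(\norm h_2)$.

Choose $\alpha''\in\Cc$ with $L\alpha''=L\alpha'$. Since $L(\alpha-\alpha')\in\Img\Phi^*$,
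\[
\sum_g\dotp{\alpha_g-\alpha''_g}{L_g^*h}=\dotp{L(\alpha-\alpha')}{h}=O(\norm h_2\norm{\Phi h}_2).
\]
The terms with $g\notin I$ are non-negative. A term with $g\in I$ equals $\frac12(\norm{L_g^*x}_2+\norm{L_g^*x_0}_2)\norm{\alpha_g-e_g}_2^2$. So, for $g\in I$, the component of $L_g^*h$ orthogonal to $e_g$ has squared norm $O(\norm h_2\norm{\Phi h}_2)$.

If $K=\infty$, there is a sequence of such vectors $h\to0$ with $\norm{\Phi h}_2=o(\norm h_2)$. Along a subsequence, $h/\norm h_2\to\hat h\in\ker\Phi$ and $\alpha\to\hat\alpha\in\Cc$. Then $L_g^*\hat h$ is parallel to $e_g$ for $g\in I$, and $\dotp{\hat\alpha_g}{L_g^*\hat h}=\norm{L_g^*\hat h}_2$ for $g\notin I$. Thus $\hat\alpha$ is a certificate of $x_0+t\hat h$ for small $t>0$, which contradicts identifiability. \qed

\subsection{Proof of Corollary~\ref{cor:syn}}
The map $L$ is injective on $\Cc'\subset e+S_0$, so stability means $\Cc'=\Cc$. If $\beta$ satisfies the stated constraints and does not vanish on $J$, then $\alpha^\circ+t\beta\in\Cc'\setminus\Cc$ for small $t>0$. Conversely, any $\alpha'\in\Cc'\setminus\Cc$ gives such a vector $\beta=\alpha'-\alpha^\circ$. \qed

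\subsection{Proof of Theorem~\ref{thm:complete}}
\myparagraph{Preparatory lemmata} For TV, a group is a \emph{stencil}, formed by a \emph{base} $(i,j)$ and its two \emph{children} $(i+1,j)$ and $(i,j+1)$. In $L\alpha$, a stencil carrying $(\alpha_1,\alpha_2)$ contributes $\alpha_1$ and $\alpha_2$ to its children and $-\alpha_1-\alpha_2$ to its base. A family of stencils is \emph{connected} if the graph of its base--child edges is connected.

\begin{lem}\label{lem:route}
Let $r$ have zero sum and be supported on the pixels of a connected family of stencils. Then $r=L\beta$ for some $\beta$ supported on that family, with $\norm{\beta_g}_2\le\norm r_1$ for all $g$.
\end{lem}
\begin{proof}
Route $r$ along a spanning tree. Each edge carries, up to sign, the sum of $r$ over one side of it. This is at most $\norm r_1/2$ in absolute value.
\end{proof}

We use two published facts.
\begin{itemize}
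\item[(F1)] It is $\exists\RR$-complete to decide whether a system of equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$ has a solution with all variables in $[\frac12,2]$; see~\cite{AAM}.
\item[(F2)] There is a polynomial $\pi$ with the following property. A subset of $\RR$ defined by a formula of length $\ell$ with one block of real quantifiers is a finite union of intervals, whose finite non-zero endpoints have modulus between $2^{-2^{\pi(\ell)}}$ and $2^{2^{\pi(\ell)}}$. This is effective quantifier elimination~\cite[Theorem~14.16]{BPR} combined with Cauchy's root bound.
\end{itemize}

Consider rational affine maps $B_j=(X_j,Y_j):\RR^D\to\RR^2$ for $1\le j\le m'$, an integer $1\le m\le m'$, and a rational affine function $\sigma$ on $\RR^D$. Define
\[
Q=\{\xi:\ \norm{B_j(\xi)}_2\le1\text{ for all }j\le m'\},\qquad
\Delta_j=\sqrt{1-X_j^2}-Y_j,\qquad \Delta=\sum_{j\le m}\Delta_j .
\]
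Each $\Delta_j$ is non-negative on $Q$.

\begin{lem}\label{lem:circles}
Deciding whether $\Delta\ge\sigma$ on all of $Q$ is $\forall\RR$-hard. This remains true when all coefficients lie in a fixed finite set, $0\le\sigma\le\frac18$ on $Q$, and some $\xi^\circ$ satisfies $\Delta(\xi^\circ)>\sigma(\xi^\circ)$ and $\norm{B_j(\xi^\circ)}_2<1$ for all $j$.
\end{lem}
\begin{proof}
Take a system as in (F1). The vector $\xi$ consists of its variables, one variable $q$ for each equation $zz'=1$, and variables $s_1,\dots,s_k$. Put $s_0=\frac14$ and $\sigma=s_k/4$. The first $m$ maps are
\[
\tfrac35\Big(\frac{z+z'}2,\,q\Big),\quad \tfrac34\Big(\frac{z-z'}2,\,q\Big)\quad\text{for each equation }zz'=1,
\qquad (s_i,\,1-s_{i+1})\quad\text{for }0\le i<k .
\]
The other maps have the form $(f,0)$. We take $f=(4z-5)/3$ for each original variable, $f=4s_i-1$ for $1\le i\le k$, and $f=1+(\pm\varphi-32\sigma)/8$ for each linear equation $\varphi=0$ of the system. Together these say exactly that $z\in[\frac12,2]$, $s_i\in[0,\frac12]$ and $|\varphi|\le32\sigma$. The point with all $z=1$, $q=0$ and $s_i=\frac14$ serves as $\xi^\circ$.

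Suppose that the system has a solution. Set $q=(\frac{16}9-\frac14(z-z')^2)^{1/2}$ and $s_{i+1}=1-(1-s_i^2)^{1/2}$. This gives a point of $Q$ at which $\Delta=0<\sigma$.

Conversely, suppose that $\Delta<\sigma$ at a point of $Q$. Then $s_{i+1}\le s_i^2+\sigma$. Since $\sigma\le\frac18$, induction gives $s_i\le2^{-2^i-1}+2\sigma$. As $s_k=4\sigma$, it follows that $\sigma\le2^{-2^k-2}$. Moreover, $0\le1-\norm{B_j}_2^2\le2\sigma$ for $j\le m$. Eliminating $q^2$ between the two maps attached to $zz'=1$ gives $|zz'-1|\le6\sigma$. So every equation of the system holds within $32\sigma$.

By (F2), the least attainable tolerance is either zero or at least $2^{-2^{\mathrm{poly}}}$. For a suitable polynomially bounded $k$ it must be zero, and the system has a solution.
\end{proof}

\myparagraph{Membership} Stability means that the following statement holds for some $k\ge1$: for all $x$, $\alpha$ and $\eta$, if $\alpha$ is a certificate of $x$ with $L\alpha=\Phi^*\eta$ and $k\norm{\Phi(x-x_0)}_2\le1$, then $\norm{x-x_0}_2\le k\norm{\Phi(x-x_0)}_2$.

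This is a universal formula of polynomial length $\ell$, and it is monotone in $k$. By (F2), it suffices to test $k=2^{2^{\pi(\ell)+1}}$. That number is defined by polynomially many squaring equations, which we add to the premise. Hence stability is in $\forall\RR$.

\myparagraph{The image} Take an instance from Lemma~\ref{lem:circles}. On a bright background of value $1$, place the following dark shapes of value $0$, well apart from each other and from the boundary.
\begin{itemize}
\item For each $j\le m'$, a \emph{cell}, consisting of the three pixels of one stencil.
\item A \emph{domino} $\{(i,j),(i,j+1)\}$.
\item A \emph{ladder}. In its own coordinates, this is $\{0,\dots,3m+1\}\times\{0,\dots,5\}$ without the corner $(3m+1,5)$ and without the pixels $(3j+2,2)$ and $(3j+2,3)$ for $0\le j<m$.
\end{itemize}
Call a stencil dark if its three pixels are dark. The dark stencils of the ladder with base in rows $0$ to $2$ form a connected \emph{lower rail}, and those with base in row $4$ form a connected \emph{upper rail}. The remaining ones are the \emph{rungs} $j=0,\dots,m$, with bases $(3j,3)$. The first child $(3j+1,3)$ of a rung lies in no other dark stencil.

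Since $x_0$ is binary, $Le=f'+\sqrt2f''$, where $f'$ and $f''$ have entries in a fixed finite set of rationals. On the domino, $f'=(-3,-1)$ and $f''=(0,-1)$.

\myparagraph{The measurements} Define an affine field $\alpha(\xi)=\alpha^{(0)}+\sum_{i\le D}\xi_i\alpha^{(i)}$ as follows. It equals $B_j(\xi)$ on cell $j$, $B_j(\xi)$ on rung $j\ge1$, $(1,\sigma(\xi))$ on rung $0$, and zero elsewhere. The rows of $\Phi$ are:
\begin{itemize}
\item the unit vectors of the bright pixels, and the indicators of the ladder and of each cell;
\item the vectors $L\alpha^{(i)}$ for $1\le i\le D$;
\item the two vectors $f'+L\alpha^{(0)}$ and $f''$.
\end{itemize}
After multiplication by a fixed integer, their entries are bounded integers.

Let $\alpha$ agree with $e$ on $I$, and let $\alpha_{\rm dark}$ be its restriction to the dark stencils. We claim that
\begin{equation}\label{eq:range}
L\alpha\in\Img\Phi^*\iff L\alpha_{\rm dark}=L\alpha(\xi)\ \text{ for some }\xi .
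\end{equation}
On dark pixels $L\alpha=Le+L\alpha_{\rm dark}$, which gives the implication from right to left. For the converse, write $L\alpha$ as a combination of the rows. Its values on the domino force the last two coefficients to be $1$ and $\sqrt2$. For some $\xi$, the vector $L\alpha_{\rm dark}-L\alpha(\xi)$ is then constant on the ladder and on each cell. It has zero sum on each of them, so it vanishes.

\myparagraph{The certificates} Suppose that $L\alpha_{\rm dark}=L\alpha(\xi)$. Then $\alpha$ equals $B_j(\xi)$ on cell $j$. Its first components on the rungs are $1,X_1(\xi),\dots,X_m(\xi)$. Summing over the pixels of the upper rail shows that its second components on the rungs add up to $\sigma(\xi)+\sum_{j\le m}Y_j(\xi)$. If $\alpha\in\Cc$, it follows that
\begin{equation}\label{eq:feas}
\xi\in Q\quad\text{and}\quad\Delta(\xi)\ge\sigma(\xi),
\end{equation}
and that rung $0$ carries $(1,0)$.

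Conversely, assume~\eqref{eq:feas}. Modify $\alpha(\xi)$ by putting $(1,0)$ on rung $0$ and $(X_j,Y_j+\sigma\Delta_j/\Delta)$ on rung $j\ge1$, where the quotient is zero if $\Delta=0$. These vectors lie in the unit disk. On each rail, the resulting change in $L\alpha(\xi)$ has zero sum and $\ell_1$ norm at most $2\sigma\le\frac14$. Lemma~\ref{lem:route} cancels it within the rail. Adding $e$ yields a certificate with $L\alpha_{\rm dark}=L\alpha(\xi)$. For $\xi=\xi^\circ$, rung $0$ is its only saturated inactive group. Hence $J$ consists of rung $0$, with $\nu=(1,0)$.

\myparagraph{Proof of the main result} Let $x_0+h$ be minimal with $\Phi h=0$. Then $h$ vanishes on bright pixels. The last certificate shows that $h$ is constant on each cell, and on the ladder apart from the pixel $(1,3)$. The active stencil with base $(1,3)$ has $e_g=(1,0)$, which forces $h_{1,3}=h_{1,4}$. The indicator rows now give $h=0$ on the ladder and the cells, and the last two rows give $h=0$ on the domino. So $x_0$ is identifiable. The same argument proves (INJ).

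By~\eqref{eq:range} and the constraints on the cells, every $\alpha\in\Cc'$ corresponds to some $\xi\in Q$. Every $\xi\in Q$ occurs, since $e+\alpha(\xi)\in\Cc'$. Inactive stencils that are not dark affect only bright pixels, and they are free within their disks in both $\Cc$ and $\Cc'$. Therefore $L\Cc'=L\Cc$ if and only if~\eqref{eq:feas} holds for every $\xi\in Q$. Theorem~\ref{thm:crit} and Lemma~\ref{lem:circles} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:inpaint}}
The image will contain two flat regions that compute the upper and the lower weighted median of $n$ observed pixels, with weights $A_k$. These medians can differ only if the weights are balanced. One further pixel amplifies their difference.

Label the pixel $(i,j)$ by $(s,t)=(i+j,j-i)$, so that $s\equiv t\pmod 2$. Its children are $(s+1,t-1)$ and $(s+1,t+1)$, in this order, and its \emph{parents} are $(s-1,t\pm1)$. The construction is placed in the interior of a grid of side $O(n)$. \emph{Mirroring} means $t\mapsto20-t$, which also exchanges the two components on each stencil. Put
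\[
\omega=\frac1{\sqrt2},\qquad \mu=\frac2{\sqrt{13}},\qquad \kappa=\frac1{100\sum_kA_k},\qquad a_k=\kappa A_k,\qquad \delta=\Big(\frac{\kappa}{C_0n}\Big)^2,\qquad \gamma=\frac{4^{-m}\delta}{6n},
\]
with $\gamma=0$ if $m=\infty$. All constants in $O(\cdot)$ below are absolute. The absolute integer $C_0$ is chosen so large that every term $O(n\sqrt\delta)$ that occurs is smaller than $\kappa/10$.

\myparagraph{The image and the mask} Let $Z$ be the mirror-symmetric set whose part with $t\le10$ is
\[
\big(\{-3\le t\le0,\ -1\le s\le4n+1\}\setminus\{(-1,-3)\}\big)\ \cup\ \{0<t\le10,\ s\in\{4k-1,4k\},\ 0\le k\le n\}.
\]
The pixels $(4k,10)$, $1\le k\le n$, are the \emph{terminals}. The set $U$ of missing pixels is $Z$ without the terminals. Write $d=(-1,-1)$.

The case $n=1$ is drawn below. Letters mark $Z$, with \texttt{T} the terminal. The two rails \texttt{u}, \texttt{v} and the links \texttt{o} are defined later. For larger $n$, rows $2$ to $5$ are repeated.
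\begin{verbatim}
   s= 6      * *                   * *
   s= 5     u u * * * * * * * * * * v v
   s= 4      u u u o o o T o o o v v v
   s= 3     u u u o o o o o o o o v v v
   s= 2      u u + - + - + - + - + v v
   s= 1   * u u * * * * * * * * * * v v
   s= 0      u v v v v v v v v v v v v
   s=-1     * d v v v v v v v v v v v *
   s=-2      + + - + - + - + - + - + -
\end{verbatim}

Set $x_0=0$ on $Z$. Elsewhere set $x_0(s,t)=(-1)^{\lfloor s/2\rfloor}$, with the following exceptions, drawn as signs and stars.
\begin{itemize}
\item $x_0(4k-2,t)=-(-1)^{t/2}$ for $1\le k\le n$ and $2\le t\le18$.
\item $x_0(-2,t)=(-1)^{t/2}$ for $0\le t\le22$, and $x_0(-2,-2)=1$.
\item $x_0(-1,-3)=-\gamma$ and $x_0(-1,23)=-2$.
\item $x_0(4n+2,t)=\delta$ for $t\in\{-2,22\}$, and $x_0(4n+2,t)=-\delta$ for $t\in\{0,20\}$.
\item The \emph{tuning rows} $\{(4k+1,t):1\le t\le19\}$, $0\le k\le n$, carry non-zero values of modulus at most $\delta$, negative at $t=1$. For $k=0$, their signs alternate along the whole row. For $k\ge1$, they alternate for $t\le9$ and the row is mirror-symmetric.
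\item The value at $(1,-5)$ is chosen below, together with the ratios within the tuning rows.
\end{itemize}

\myparagraph{Loads} A stencil that meets $U$ is either contained in $Z$ or active. For $p\in U$, define the \emph{load} $b(p)=-(Le)(p)$. A certificate of $x_0$ amounts to a field $\alpha$ on the stencils contained in $Z$, with values in the unit disk, such that $L\alpha=b$ on $U$. The other inactive stencils may be given the value zero.

The stencil with base $p$, if its children have values $z$ and $z'$, and the stencil of a parent with value $z$, if its other child has value $z'$, contribute respectively
\begin{equation}\label{eq:load}
\frac{z+z'}{\sqrt{z^2+z'^2}}\qquad\text{and}\qquad\frac{z}{\sqrt{z^2+(z'-z)^2}}
\end{equation}
to $b(p)$ when they are active.

For $zz'<0$, the first expression takes every value in $(-1,1)$ as the ratio varies. Also, $b(1,-3)$ ranges over $(-1,0]$ as $x_0(1,-5)$ varies. We can therefore compute rational values of polynomial length that give the following loads within $\delta$:
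\[
\begin{array}{l|l}
\text{pixel}&\text{load}\\\hline
(4k,2),\ (4k,4),\ (4k,6),\ (4k,8)\text{ for }k\ge1,\text{ and mirror images}&1-\omega,\ \ \omega-a_k,\ \ a_k-\omega,\ \ a_k-\omega\\
(0,2),\ (0,10),\ (0,18)&1-\omega,\ \ -\kappa/2,\ \ \mu-1\\
\text{the other }(0,t)\text{ with }2\le t\le18&0\\
(1,-3)&\kappa/2-\omega
\end{array}
\]
The remaining loads follow from~\eqref{eq:load}. We have
\begin{equation}\label{eq:bd}
b(d)=\omega+\big(1+(1+\gamma)^2\big)^{-1/2}\in[\sqrt2-\gamma,\sqrt2],
\end{equation}
with $b(d)=\sqrt2$ only if $\gamma=0$. Next, $b(0,0)=-1$, $b(0,20)=1$ and $b(0,22)=-\mu$. For $k\ge1$, $b(4k,0)=-1$ and $b(4k-1,1)=\omega$, and the same holds at the mirror images.

All other loads are $O(\delta)$. In the columns $t=-3$ and $t=23$, the pixel's own stencil cancels its outer parent, up to $O(\delta)$ in the top row. In the rows $4k-1$, two non-zero parents contribute $\omega$ and $-\omega$. Every other contribution comes from a parent of value $O(\delta)$ whose other child has modulus $1$, from a parent of value zero, or from the children $\delta$ and $-\delta$.

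\myparagraph{A reference field} The stencils contained in $Z$ fall into the following families.
\begin{itemize}
\item The \emph{detector} is the stencil with base $d$.
\item For $k\ge1$, the \emph{left link} $k$ consists of the four stencils with bases $(4k-1,t)$, $t=3,5,7,9$. It joins $(4k,2)$ to terminal $k$. The \emph{right link} $k$ is its mirror image.
\item The other stencils form two connected families with disjoint pixel sets, the \emph{left rail} and the \emph{right rail}. The right rail includes the bases $(-1,t)$, $1\le t\le21$. The children $(0,-2)$ and $(0,0)$ of $d$ lie on the left and the right rail respectively.
\end{itemize}
Define $\bar\alpha$ by the table below, and by zero on all other stencils. The last two lines apply for $k\ge1$ and are also mirrored.
\[
\begin{array}{l|l}
\text{base}&\bar\alpha\\\hline
d,\ \ (0,-2)&(-\omega,-\omega),\ \ (-\omega,0)\\
(-1,1),\ \ (-1,19),\ \ (-1,21)&(1-\omega)(-1,1),\ \ (1-\mu)(-1,1),\ \ -\mu(-1,1)\\
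(4k-2,0),\ \ (4k-1,-1),\ \ (4k-1,1)&(-\frac12,\frac12),\ \ (0,-\frac12),\ \ (-\frac12,1-\omega)\\
(4k-1,5),\ \ (4k-1,9)&(a_k-\omega)(-1,1),\ \ (\omega-a_k)(-1,1)
\end{array}
\]
On the rails, $\norm{\bar\alpha_g}_2\le0.8$. Adding the contributions at each pixel of $U$ gives
\[
b=L\bar\alpha+\tfrac\kappa2\one_{(1,-3)}-\tfrac\kappa2\one_{(0,10)}+O(\delta).
\]

\myparagraph{The balance equations} Consider the system $L\alpha=b'$ on $U$, for a field $\alpha$ on the stencils contained in $Z$, where $b'=b+O(\delta)$ pointwise. Let $-F_k$ be the contribution of left link $k$ to the pixel $(4k,2)$. The equations at its four bases and three inner pixels determine the field on the link from $F_k$. Its stencils carry $g_j(-1,1)+O(\delta)$, $j=1,\dots,4$, where
\begin{equation}\label{eq:link}
(g_1,g_2,g_3,g_4)=(F_k,\ F_k+a_k-\omega,\ F_k,\ F_k-a_k+\omega).
\end{equation}
Define $F'_k$ on the right links by mirroring.

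If the detector carries a vector of the unit disk, the equation at $d$ and~\eqref{eq:bd} force that vector to be $(-\omega,-\omega)+O(\sqrt\delta)$. The equations on the left rail then read
\begin{equation}\label{eq:rail}
L(\alpha-\bar\alpha)_{\text{left rail}}=\tfrac\kappa2\one_{(1,-3)}+\sum_kF_k\one_{(4k,2)}+r_0,\qquad\norm{r_0}_1=O(n\sqrt\delta),
\end{equation}
where $r_0$ does not depend on the $F_k$. The right rail obeys the analogous equation, with $-\frac\kappa2\one_{(0,10)}$ and the $F'_k$. The left-hand sides have zero sum, so
\begin{equation}\label{eq:sum}
\sum_kF_k=-\tfrac\kappa2+O(n\sqrt\delta),\qquad\sum_kF'_k=\tfrac\kappa2+O(n\sqrt\delta).
\end{equation}

\myparagraph{Identifiability} Take $b'=b$ and put $-\frac12b(d)(1,1)$ on the detector. Choose the $F_k$, and likewise the $F'_k$, proportional to the $a_k$ so that the right-hand side of~\eqref{eq:rail} has zero sum. Then $|F_k|,|F'_k|\le0.6\,a_k$, and by~\eqref{eq:link} no link stencil is saturated. Lemma~\ref{lem:route} solves~\eqref{eq:rail} with $\norm{\alpha_g}_2\le0.9$ on the rails. This is a certificate of $x_0$. Its only possibly saturated inactive group is the detector, and (ND) holds when $\gamma>0$.

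The stencils in $Z$ form a connected family containing an observed pixel, so (INJ) holds. Let $x$ be minimal with $\Phi x=\Phi x_0$. It is constant on the rails and links and vanishes at the terminals, so it agrees with $x_0$ except possibly at $d$. Its gradient at the base $(-2,0)$ must remain parallel to $(1,1)$, so $x(d)=0$. Hence $x_0$ is identifiable.

\myparagraph{The rails compute medians} Let $x=x_0+h$ be minimal, with $\varepsilon=\norm{\Phi h}_\infty$ small. Then $h$ is small. Let $\alpha$ be a certificate of $x$. On the stencils active for $x_0$, it is the normalized gradient of $x$, and it produces loads $b'$ with $\norm{b'-b}_\infty\le\delta$. So \eqref{eq:link}--\eqref{eq:sum} apply. The disk constraints give $|F_k|\le a_k+O(\delta)$, and similarly for $F'_k$.

The right-hand side of~\eqref{eq:rail} thus has $\ell_1$ norm at most $0.1$. By Lemma~\ref{lem:route}, some field $\tilde\alpha$ on the left rail has the same image under $L$ as the restriction of $\alpha$, and satisfies $\norm{\tilde\alpha_g}_2\le0.9$. Summing over that rail,
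\[
\sum\norm{L_g^*x}_2=\sum\dotp{\alpha_g}{L_g^*x}=\sum\dotp{\tilde\alpha_g}{L_g^*x}\le0.9\sum\norm{L_g^*x}_2 .
\]
Hence $x$ takes a constant value $u$ on the left rail. Likewise it takes a constant value $v$ on the right rail.

A non-zero gradient of $x$ is a positive multiple of $\alpha_g$, and requires $\norm{\alpha_g}_2=1$. By~\eqref{eq:link}, this cannot happen on the first or third stencil of a link. On the second, it forces $F_k=-a_k+O(\delta)$, and $x$ decreases towards the terminal. On the fourth, it forces $F_k=a_k+O(\delta)$, and $x$ increases. These cases exclude each other, and in each of them the value at the base lies between the values at its children.

Write $\tau_k$ for the value of $x$ at terminal $k$. We have shown that all values on left link $k$ lie between $u$ and $\tau_k$, and that
\[
F_k=a_k\sign(\tau_k-u)+O(\delta)\qquad\text{if }\tau_k\ne u .
\]
The same holds on the right, with $v$ and $F'_k$.

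For a set $W$ of indices, let $\Lambda(W)=\sum_{k\in W}A_k-\sum_{k\notin W}A_k$. Up to $O(n\delta)$, the sum $\sum_kF_k$ lies between $\kappa\Lambda\{\tau_k>u\}$ and $\kappa\Lambda\{\tau_k\ge u\}$. Since $\Lambda$ takes integer values, \eqref{eq:sum} yields
\begin{equation}\label{eq:median}
\Lambda\{\tau_k>u\}<0\le\Lambda\{\tau_k\ge u\},\qquad
\Lambda\{\tau_k>v\}\le0<\Lambda\{\tau_k\ge v\}.
\end{equation}
Thus $u$ is the largest terminal value $\tau$ with $\Lambda\{\tau_k\ge\tau\}\ge0$, and $v$ is the largest with $\Lambda\{\tau_k\ge\tau\}>0$. In particular, $|h|\le\varepsilon$ at every pixel other than $d$.

\myparagraph{Weights that are not balanced} Here $\Lambda$ never vanishes, so $u=v$. Suppose that $x(d)\ne u$. The detector then carries $\pm(\omega,\omega)$. Since $b'(d)>0$, the equation at $d$ gives $x(d)>u$ and $b'(d)=\sqrt2$.

For $\gamma>0$ and small $\varepsilon$, this contradicts~\eqref{eq:bd}. For $\gamma=0$, the values of $x$ at $(-1,-3)$ and $(-1,1)$ are at most $\varepsilon$. If $x(d)>\varepsilon$, each parent of $d$ is closer in value to $d$ than to its other child, and so contributes less than $\omega$ to $b'(d)$. This is again a contradiction. In every case $|x(d)|\le\varepsilon$, which proves the second claim.

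\myparagraph{Balanced weights} Let $\Lambda(W)=0$. Consider the open cone of perturbations $\Phi h$ with $\tau_k>\varepsilon/2$ for $k\in W$ and $\tau_k<-\varepsilon/2$ for $k\notin W$. On this cone, \eqref{eq:median} gives $u=\min_{k\in W}\tau_k$ and $v=\max_{k\notin W}\tau_k$, so $u-v>\varepsilon$.

The detector carries the unit vector $(\alpha_1,\alpha_2)$ in the direction of $(u-x(d),v-x(d))$. Moreover, $\alpha_1+\alpha_2=-b'(d)$ and $b'(d)=b(d)+O(\norm h_\infty)$. Hence
\[
\frac{(u-v)^2}{8\norm h_\infty^2}\le(\alpha_1-\alpha_2)^2=2-b'(d)^2\le3\gamma+O(\norm h_\infty).
\]
For $\gamma=0$, this gives $\varepsilon^2=O(\norm h_\infty^3)$, which is the claimed $2/3$ rate. For $\gamma>0$, take $\tau_k=\pm\varepsilon$ and leave the other observed pixels unchanged. Then $u-v=2\varepsilon$ and $\norm{\Phi h}_2=\varepsilon\sqrt n$. Letting $\varepsilon\downarrow0$ gives $K\ge(6\gamma n)^{-1/2}\ge2^m$. \qed

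\subsection{Proof of Corollary~\ref{cor:no}}
An exact existential condition would place the $\forall\RR$-hard problem of Theorem~\ref{thm:complete} in $\exists\RR$. Theorem~\ref{thm:inpaint} with $m=\infty$ shows that stability of inpainting is coNP-hard, which gives the second claim. For the third, let $m$ be the length of the instance obtained with parameter $0$. The instance with parameter $m$ has length $\ell=O(m)$ and $N\le m$. The gap $2^m/\sqrt N$ then exceeds $2^{2\ell^\theta}$ for all large inputs. \qed

\section{Conclusion}
For analysis group sparsity, the stability of a single signal is a containment between projected convex sets, and total variation is rich enough to make this containment $\forall\RR$-complete. Under standard complexity assumptions, every existential sufficient condition must therefore miss some stable images, and every efficiently computable bound on the noise amplification must sometimes be loose by a nearly exponential factor.

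These are worst-case statements in the limit of small noise. The inpainting reduction uses gray levels with polynomially many bits, and we do not know whether inpainting remains hard with a fixed number of levels. The complexity for convolution and partial Fourier measurements is also left open.

\end{document}
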